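\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{FuSSO Without a Witness: A Short Proof of Sparsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the FuSSO estimator of Oliva et al.\ selects the correct functional covariates with probability tending to one. One estimate compares the gradient of the observed loss with that of the noiseless loss. One inner product with the stationarity condition then excludes all irrelevant covariates. The proof constructs no witness and inverts no noisy matrix, and it applies to every minimizer. It also needs no lower bound on the eigenvalues of the design. This is useful because the bound assumed in the original theorem cannot hold for smooth covariates when the number of basis functions grows.
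\end{abstract}

\section{Introduction}

In many regression problems each instance comes with a large collection of curves, and only a few of them affect the response. The Functional Shrinkage and Selection Operator (FuSSO) of Oliva et al.\ \cite{fusso} is designed to find those few. It estimates the leading Fourier coefficients of each curve from noisy samples and runs the Group-LASSO \cite{yuanlin} with one group per curve. The main theorem of \cite{fusso} says that this procedure is sparsistent: it finds exactly the relevant curves with probability tending to one.

The difficulty is that the design matrix is itself estimated. The proof in \cite{fusso} first shows that the estimated design inherits the eigenvalue and incoherence properties of the true one. It then carries each source of error through the inverse of the estimated Gram matrix, once for the relevant covariates and once for the others. This takes eleven lemmas.

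Here we write the stationarity condition in terms of the \emph{true} Gram matrix and collect all errors in one remainder. Convexity confines the estimate to a ball on which this remainder is uniformly small. No property of the design has to be transferred.

This paper contributes a proof with two lemmas and two short propositions. Its only outside input, beyond elementary convexity, is the tail bound for the norm of a Gaussian matrix. The resulting Theorem~\ref{thm:main} has weaker assumptions than the theorem of \cite{fusso}, which follows as Corollary~\ref{cor:orig}. We also account for two defects in the original list of assumptions: an eigenvalue bound that conflicts with smoothness, and a stray factor of $N$ in one rate condition.

\section{Related Work}

We know of no proof of FuSSO's sparsistency other than that in \cite{fusso}, which follows the witness method of \cite{wainwright,spam}. For real-valued covariates measured with error, sign consistency is studied in \cite{sorensen,coco}. The analysis in \cite{coco} also goes through perturbation of the inverse Gram matrix and of the incoherence matrix. Selection results for other estimators with infinite-dimensional groups appear in \cite{bach,far,guo}. Roche \cite{roche} points out that restricted eigenvalue conditions fail in infinite dimensions, and the conflict noted in Section~\ref{sec:ass} is of the same kind.

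The closest earlier argument is that of van de Geer and B\"uhlmann \cite[Lemmas 6.1 and 6.2]{vdgb}. They exclude false positives for the LASSO by combining the stationarity equations so that a nonnegative Schur complement appears. In their Section 11.2 they also replace the Gram matrix by an approximation to it. Proposition~\ref{prop:nofp} is a group version of their argument, arranged so that the active block may be singular.

Our other ingredients also have precedents. The decomposition \eqref{eq:split} is the one used by Rosenbaum and Tsybakov \cite[proof of Theorem 3]{rt} for a different estimator. Proposition~\ref{prop:ball} is the usual basic inequality for the LASSO \cite[Chapter 6]{book}. Lemma~\ref{lem:approx} is a variant of standard facts about projection estimators \cite[Lemmas 1.7 and 1.8]{tsybakov}. All of these steps are proved below. What we add is the observation that together they give the FuSSO theorem, at the original rates or better, with no control of the smallest eigenvalue.

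\section{Model}

We use the model of \cite{fusso}, writing $M$ and $\lambda$ for their $M_n$ and $\lambda_N$. Let $\varphi_1=1$, and let $\varphi_{2k}(x)=\sqrt2\cos(2\pi kx)$ and $\varphi_{2k+1}(x)=\sqrt2\sin(2\pi kx)$ for $k\ge1$. For a function $f$ on $[0,1]$ put $\vec f=(f(1/n),\dots,f(1))^T$. For $i\le N$ and $j\le p$ there are deterministic functions
\[
f^{(i)}_j=\sum_{m\ge1}\alpha^{(i)}_{jm}\varphi_m,\qquad g_j=\sum_{m\ge1}\beta^*_{jm}\varphi_m .
\]
Each of their coefficient sequences lies in the Sobolev ellipsoid $\{x:\sum_m c_m^2x_m^2\le Q\}$. Here $\gamma>1/2$, $c_m=m^\gamma$ if $m$ is even or $m=1$, and $c_m=(m-1)^\gamma$ otherwise. One observes
\[
Y_i=\sum_{j=1}^p\langle f^{(i)}_j,g_j\rangle+\epsilon_i,\qquad \vec y^{\,(i)}_j=\vec f^{\,(i)}_j+\xi^{(i)}_j,
\]
where the $\epsilon_i\sim\calN(0,\sigma^2)$ and $\xi^{(i)}_j\sim\calN(0,\sigma_\xi^2I_n)$ are all independent. The support is $S=\{j:g_j\ne0\}$, and its size $s$ satisfies $1\le s<p$.

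Let $A_j$ and $\tilde A_j$ be the $N\times M$ matrices with $(i,m)$ entries $\alpha^{(i)}_{jm}$ and $\frac1n\vec\varphi_m^{\,T}\vec y^{\,(i)}_j$ respectively. Put $A=[A_1\cdots A_p]$, $\tilde A=[\tilde A_1\cdots\tilde A_p]$ and $\Sigma=\frac1NA^TA$. A vector $\beta\in\R^{pM}$ has blocks $\beta_j\in\R^M$ and support $\supp\beta=\{j:\beta_j\neq0\}$. Subscripts such as those in $\Sigma_{Sj}$ also refer to blocks. The vector $\beta^*$ has blocks $\beta^*_j=(\beta^*_{j1},\dots,\beta^*_{jM})^T$. For $\lambda>0$, a FuSSO estimate is any minimizer $\hat\beta$ of $L+\lambda\Omega$, where
\[
L(\beta)=\frac1{2N}\norm{Y-\tilde A\beta}^2,\qquad \Omega(\beta)=\sum_{j=1}^p\norm{\beta_j}.
\]
A minimizer exists because the objective is continuous and coercive.

Throughout, $\norm\cdot$ is the Euclidean norm or the operator norm. We write $\norm v_*=\max_j\norm{v_j}$, so that $\langle v,\beta\rangle\le\norm v_*\Omega(\beta)$. Limits are taken as $N\to\infty$. The constants $\gamma,Q,\sigma,\sigma_\xi$ are fixed, while $n,M,p,S,\lambda$ and the functions may vary with $N$.

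\section{Theory}

Without noise, discretization or truncation, the gradient of $L$ would be $\Sigma(\beta-\beta^*)$. We shall bound the remainder
\[
\zeta(\beta)=\Sigma(\beta-\beta^*)-\nabla L(\beta)\qquad\text{on the ball}\qquad K=\{\beta:\Omega(\beta)\le2\Omega(\beta^*)\}.
\]
Once this is done, the rest of the proof is deterministic. Note that $\Omega(\beta^*)\le s\sqrt Q$.

\subsection{Assumptions}\label{sec:ass}

Define an error level $\tau$ and a signal level $\theta$ by
\begin{gather*}
\tau=s\Big(M^{-2\gamma}+n^{1/2-\gamma}+\frac1n\Big)+\Big(1+\frac s{\sqrt n}\Big)\omega,\qquad\text{where }\ \omega=\sqrt{\frac{M+\log p}N},\\
\theta=\inf\big\{\norm{\Sigma(\beta-\beta^*)}_*:\ \beta\in K,\ \supp\beta\subsetneq S\big\}.
\end{gather*}
We assume the following for all large $N$, with a fixed $\delta\in(0,1]$:
\begin{gather}
\text{for each $j\notin S$ there is $W_j$ with }\ \Sigma_{SS}W_j=\Sigma_{Sj}\ \text{ and }\ \norm{W_j}\le(1-\delta)/\sqrt s;\tag{A1}\\
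M<n,\qquad\lambda=O(1),\qquad\tau=o(\lambda);\tag{A2}\\
2\lambda\le\theta.\tag{A3}
\end{gather}
Assumption (A3) says that no relevant covariate is redundant. Indeed, for $\beta\in K$ we have $\frac1N\norm{A(\beta-\beta^*)}^2\le3s\sqrt Q\,\norm{\Sigma(\beta-\beta^*)}_*$. Hence (A3) holds if $s\lambda\to0$ and the mean squared error of fitting $A\beta^*$ with a proper subset of $S$ stays bounded away from zero.

\paragraph{The original assumptions.}
Let $\rho=\min_{j\in S}\norm{\beta^*_j}_\infty$. The theorem of \cite{fusso} takes $\gamma\ge1$ and rests on the following conditions, with $C_{\min}$ fixed.\footnote{The parentheses in (O2) are as in Lemma 7 of \cite{fusso}. We compute $\rho$ from the truncated blocks, as in the proof of their Proposition 1.}
\begin{gather}
\Lambda_{\min}(\Sigma_{SS})\ge C_{\min}>0,\tag{O1}\\
\norm{\Sigma_{jS}\Sigma_{SS}^{-1}}\le(1-\delta)/\sqrt s\quad(j\notin S),\tag{O2}\\
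\rho>0,\qquad\lambda\sqrt{sM}=o(\rho),\tag{O3}\\
s\sqrt M\,n^{1/2-\gamma}+\sqrt{s\log(N)/n}=o(\lambda),\tag{O4}\\
\sqrt{M\log((p-s)M)/N}=o(\lambda),\tag{O5}\\
sM^{1/2-2\gamma}=o(\lambda),\tag{O6}\\
s^{3/2}M^{1/2-2\gamma}+\sqrt{\log(sM)/N}=o(\rho).\tag{O7}
\end{gather}
We call the remaining conditions (O8). They ask that $\norm{\Sigma_{SS}}$ and the $\norm{\Sigma_{jj}}$ be bounded, and that for some $a<1/2$ the following tend to zero:
\[
pMn^{a-1/2}e^{-n^{1-2a}},\qquad\sqrt{sM}\,(n^{1/2-\gamma}+n^{-a}),\qquad\frac1\lambda\Big(\frac{sM}{n^{\gamma+a-1/2}}+\frac{\sqrt{sM\log N}}{n^{a+1/2}}\Big).
\]

Two points about this list need care. First, (O6) is the condition used in the proof in \cite{fusso}, at the last step of their Lemma 10. Their displayed assumption has an extra factor of $N$:
\begin{equation}
sM^{1/2-2\gamma}/N=o(\lambda).\tag{O6$'$}
\end{equation}
Second, (O1) conflicts with smoothness. For $j\in S$, the last diagonal entry of $\Sigma_{jj}$ gives
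\[
C_{\min}\le\frac1N\sum_i(\alpha^{(i)}_{jM})^2\le Q/c_M^2,
\]
so $M$ is bounded. But $\rho\le\sqrt Q$, so (O7) forces $M\to\infty$, as do (O3) and (O6) together.

Read literally, with either (O6) or (O6$'$), the original theorem is therefore vacuously true. \emph{Our proofs make no use of this conflict.} We prove sparsistency under (A1)--(A3), which can be satisfied (Section~\ref{sec:ex1}), and derive each of these from a consistent part of the original list. The choice of (O6) over (O6$'$) is forced: if the conflict is removed by dropping either (O1) or (O7), the statement with (O6$'$) becomes false (Section~\ref{sec:ex2}).

\subsection{Sparsistency}

\begin{theorem}\label{thm:main}
Under {\rm(A1)--(A3)}, with probability tending to one, every FuSSO estimate has support exactly $S$.
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{fusso}]\label{cor:orig}
Condition {\rm(O2)} implies {\rm(A1)}, conditions {\rm(O3)--(O6)} imply {\rm(A2)}, and conditions {\rm(O1)} and {\rm(O3)} imply {\rm(A3)}. Hence $\bP(\supp\hat\beta=S)\to1$ under the original assumptions.
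\end{corollary}

We use two lemmas, both proved in the Supplemental Materials. The first describes the data and serves to prove the second.

\subsubsection{Lemmata}

\begin{lemma}\label{lem:approx}
Let $M<n$. Then $Y=A\beta^*+V+\epsilon$ and $\tilde A_j=A_j+E_j+H_j$, where $H_j$ has independent $\calN(0,\sigma_\xi^2/n)$ entries and $V,E_j$ are deterministic. Moreover, with $C$ depending only on $\gamma$ and $Q$,
\[
\norm{A_j}\le\sqrt{QN},\qquad\norm V\le Q\sqrt N\,sM^{-2\gamma},\qquad\norm{E_j}\le C\sqrt N\,n^{1/2-\gamma}.
\]
\end{lemma}

\begin{lemma}\label{lem:grad}
If $M<n$ and $\omega=O(1)$, then $\sup_{\beta\in K}\norm{\zeta(\beta)}_*=O_P(\tau)$.
\end{lemma}

\subsubsection{Proof of Theorem 1}

Let $\calB$ be the event that $\norm{\zeta(\beta)}_*\le\delta\lambda/3$ for all $\beta\in K$. By (A2) and Lemma~\ref{lem:grad}, $\bP(\calB)\to1$.

Let $\hat\beta$ be any FuSSO estimate. There is a subgradient $\hat u$ of $\Omega$ at $\hat\beta$ with $\nabla L(\hat\beta)+\lambda\hat u=0$. That is,
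\begin{equation}\label{eq:kkt}
\Sigma(\hat\beta-\beta^*)+\lambda\hat u=\zeta(\hat\beta),\qquad\norm{\hat u}_*\le1,\qquad\langle\hat u_j,\hat\beta_j\rangle=\norm{\hat\beta_j}\ \text{ for all }j.
\end{equation}

\begin{proposition}\label{prop:ball}
On $\calB$, $\hat\beta\in K$.
\end{proposition}
\begin{proof}
Since $L$ is convex and $\nabla L(\beta^*)=-\zeta(\beta^*)$,
\[
\lambda\Omega(\hat\beta)-\lambda\Omega(\beta^*)\le L(\beta^*)-L(\hat\beta)\le\langle\zeta(\beta^*),\hat\beta-\beta^*\rangle\le\tfrac\lambda3\big(\Omega(\hat\beta)+\Omega(\beta^*)\big).
\]
Rearranging gives $\Omega(\hat\beta)\le2\Omega(\beta^*)$.
\end{proof}

\begin{proposition}\label{prop:nofp}
On $\calB$, $\supp\hat\beta\subseteq S$.
\end{proposition}
\begin{proof}
Let $t=\sum_{j\notin S}\norm{\hat\beta_j}$, and define $z\in\R^{pM}$ by
\[
z_{S^c}=\hat\beta_{S^c},\qquad z_S=-\sum_{j\notin S}W_j\hat\beta_j .
\]
By (A1), $\sum_{k\in S}\norm{z_k}\le\sqrt s\,\norm{z_S}\le(1-\delta)t$. Hence $\Omega(z)\le2t$ and $\langle\hat u,z\rangle\ge t-(1-\delta)t=\delta t$.

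Also by (A1), $\Sigma z$ vanishes on $S$. Since $\hat\beta-\beta^*$ agrees with $z$ off $S$, we have $\langle\hat\beta-\beta^*,\Sigma z\rangle=\langle z,\Sigma z\rangle\ge0$. Now take the inner product of \eqref{eq:kkt} with $z$ and use Proposition~\ref{prop:ball}:
\[
\delta\lambda t\le\langle\zeta(\hat\beta),z\rangle\le\tfrac23\delta\lambda t .
\]
Thus $t=0$.
\end{proof}

Finally, on $\calB$, \eqref{eq:kkt} and (A3) give $\norm{\Sigma(\hat\beta-\beta^*)}_*\le\frac43\lambda<\theta$. As $\hat\beta\in K$, the definition of $\theta$ shows that $\supp\hat\beta$ is not a proper subset of $S$. So $\supp\hat\beta=S$. \qed

\subsubsection{Proof of Corollary 1}

For (A1), take $W_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$.

For (A2), note that $\rho\le\sqrt Q$, so (O3) gives $\lambda\sqrt{sM}\to0$ and in particular $\lambda\to0$. By (O4), $sn^{1/2-\gamma}=o(\lambda)$ and $\sqrt{s/n}=o(\lambda)$. Hence $s/n=o(\lambda)$ and $s\sqrt{M/n}\to0$. The latter gives $s/\sqrt n\to0$ and, eventually, $M<n$. By (O6),
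\begin{equation}\label{eq:trunc}
sM^{-2\gamma}=o(\lambda).
\end{equation}
It remains to bound $\omega$. By \eqref{eq:trunc}, $M\to\infty$ and eventually $s\le M^{2\gamma}$. Since $p\le2s(p-s)$, we get $\log p=O(\log((p-s)M))$. Then (O5) gives $\omega=o(\lambda)$.

For (A3), suppose $\supp\beta\subsetneq S$ and put $h=\beta-\beta^*$. Then $h$ vanishes off $S$, and $h_j=-\beta_j^*$ for some $j\in S$. Therefore
\[
\sqrt s\,\norm{\Sigma h}_*\ge\norm{\Sigma_{SS}h_S}\ge C_{\min}\rho .
\]
So $\theta\ge C_{\min}\rho/\sqrt s$, and $\lambda=o(\theta)$ by (O3). \qed

\paragraph{Remark.}
Condition (O6) was used only through \eqref{eq:trunc}. It can be omitted when $\gamma\ge1$ and $M\asymp n^{1/(2\gamma+1)}$, the truncation level suggested in \cite{fusso}. Indeed, (O3) and (O4) gave $s\le\sqrt{n/M}$ eventually, so
\[
\frac{sM^{-2\gamma}}{\sqrt{s/n}}\le n^{3/4}M^{-1/4-2\gamma}=O(M^{(1-\gamma)/2})=O(1),
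\]
and \eqref{eq:trunc} follows from (O4).

\section{Examples}

This section supports the comments on the assumptions in Section~\ref{sec:ass} and is not needed for the proofs. Take $\gamma=2$, $Q=4$, $S=\{1\}$, $M+1<N$, and
\[
g_1=\sum_{m\ge1}m^{-3}\varphi_m,\qquad f_1^{(i)}=\sum_{m=1}^{M+1}m^{-3}\varphi_m(i/N)\,\varphi_m,\qquad f_j^{(i)}=\varphi_{M+1}(i/N)\,\varphi_1\quad(j\ge2).
\]
The Sobolev conditions hold because $2\sum_m m^{-2}<4$. The orthogonality relation \eqref{eq:orth}, with $N$ in place of $n$, gives $\Sigma_{11}=\mathrm{diag}(m^{-6})_{m\le M}$ and $\Sigma_{1j}=0$ for $j\ge2$. Thus (A1) and (O2) hold with $\delta=1$. Also $\rho=1$ and $\theta=\norm{\Sigma_{11}\beta_1^*}\ge1$.

\subsection{The Assumptions Can Be Met}\label{sec:ex1}

Take the scaling $n\asymp N^{1/2}$, $M\asymp N^{1/10}$ considered in \cite{fusso}, and any $p$ with $\log p=O(N^{1/5})$. Then $\tau\asymp N^{-2/5}$. Theorem~\ref{thm:main} applies whenever $\lambda N^{2/5}\to\infty$ and $\lambda\le1/2$, although $\Lambda_{\min}(\Sigma_{SS})=M^{-6}\to0$.

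\subsection{The Extra Factor of $N$ Cannot Be Kept}\label{sec:ex2}

Take $p=2$, $n=N$, $\lambda=N^{-1/4}$ and $a=1/4$, and replace (O6) by (O6$'$). If $M=\lceil\log N\rceil$, every original assumption holds except (O1). If $M=2$, every one holds except (O7).

In both cases $V_i=(M+1)^{-6}\varphi_{M+1}(i/N)$, so $\frac1N\norm{A_2^TV}=(M+1)^{-6}$. Every minimizer satisfies $\Omega(\hat\beta)\le L(0)/\lambda=O_P(N^{1/4})$. The bounds \eqref{eq:mu}--\eqref{eq:cross} in the proof of Lemma~\ref{lem:grad}, where now $\mu=O_P(\sqrt{\log N}/N)$, show that the second block of the remainder is
\[
\zeta_2(\hat\beta)=\tfrac1NA_2^TV+o_P(\lambda).
\]
If $\hat\beta_2=0$, then \eqref{eq:kkt} gives $\norm{\zeta_2(\hat\beta)}\le\lambda$. Since $(M+1)^{-6}/\lambda\to\infty$, the probability that some minimizer has support $S$ tends to zero.

\section{Conclusion}

The sparsistency of the FuSSO follows from one uniform bound on the gradient of its loss, together with the stationarity condition. The argument uses incoherence only for the true design and needs no lower eigenvalue bound. It therefore covers smooth covariates with a growing number of basis functions, the setting for which the estimator was designed.

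\section*{Supplemental Materials}

\subsection*{Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The norm of a matrix with $N$ rows is at most $\sqrt N$ times its largest row norm, so it suffices to bound rows. The rows of $A_j$ have norm at most $\sqrt Q$. Next, $V_i=\sum_{j\in S}\sum_{m>M}\alpha^{(i)}_{jm}\beta^*_{jm}$. Since $c_m\ge M^\gamma$ for $m>M$, Cauchy--Schwarz gives $|V_i|\le sQM^{-2\gamma}$.

For $l,m<n$, the product $\varphi_l\varphi_m$ is a trigonometric polynomial of degree less than $n$. Its grid average equals its integral, because $\sum_{k=1}^ne^{2\pi\mathrm{i}qk/n}=0$ for integers $0<|q|<n$. Thus
\begin{equation}\label{eq:orth}
\tfrac1n\vec\varphi_l^{\,T}\vec\varphi_m=\mathbb{I}\{l=m\}\qquad(l,m<n).
\end{equation}
It follows that the entries $H_j(i,m)=\frac1n\vec\varphi_m^{\,T}\xi^{(i)}_j$ are independent $\calN(0,\sigma_\xi^2/n)$ variables.

Finally, fix $i,j$ and let $r=\sum_{l\ge n}\alpha^{(i)}_{jl}\varphi_l$. By \eqref{eq:orth},
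\[
E_j(i,m)=\tfrac1n\vec\varphi_m^{\,T}\vec f^{\,(i)}_j-\alpha^{(i)}_{jm}=\tfrac1n\vec\varphi_m^{\,T}\vec r .
\]
Bessel's inequality and Cauchy--Schwarz now give
\[
\sum_{m\le M}E_j(i,m)^2\le\frac{\norm{\vec r\,}^2}n\le2\Big(\sum_{l\ge n}|\alpha^{(i)}_{jl}|\Big)^2\le2Q\sum_{l\ge n}c_l^{-2}\le C^2n^{1-2\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $D=\tilde A-A$, with blocks $D_j=E_j+H_j$. Substituting $Y-\tilde A\beta=V+\epsilon-A(\beta-\beta^*)-D\beta$ into $-\nabla L(\beta)=\frac1N\tilde A^T(Y-\tilde A\beta)$ gives
\begin{equation}\label{eq:split}
N\zeta(\beta)=\tilde A^T(V+\epsilon)-D^TA(\beta-\beta^*)-(A+D)^TD\beta .
\end{equation}
Put $\mu=\frac1N\max_{j,k}\big(\norm{A_j^TD_k}+\norm{D_j}\norm{D_k}\big)$. Then for every $\beta$,
\begin{equation}\label{eq:mu}
\norm{\zeta(\beta)-\tfrac1N\tilde A^T(V+\epsilon)}_*\le\mu\,\big(2\Omega(\beta)+\Omega(\beta^*)\big).
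\end{equation}
On $K$ the right side is at most $5\sqrt Q\,s\mu$.

We use the following standard bound \cite[Corollary 5.35]{vershynin}. If $G$ is a $d_1\times d_2$ matrix with independent $\calN(0,1)$ entries, then
\[
\bP\big(\norm G>\sqrt{d_1}+\sqrt{d_2}+x\big)\le2e^{-x^2/2}\qquad(x\ge0).
\]
By a union bound, the largest norm among at most $p^2$ such matrices, each with $d_1,d_2\le d$, is $O_P(\sqrt{d+\log p})$. Apply this to the $H_j$ with $d=N+M$. Since $\omega=O(1)$, Lemma~\ref{lem:approx} yields
\begin{equation}\label{eq:D}
\max_j\norm{D_j}=O_P\big(\sqrt N\,(n^{1/2-\gamma}+n^{-1/2})\big),\qquad\max_j\norm{\tilde A_j}=O_P(\sqrt N).
\end{equation}

Now let $B$ be a fixed $N\times M$ matrix, and let the columns of $U$ be an orthonormal basis of its range. If $G$ is standard Gaussian with $N$ rows, then $\norm{B^TG}\le\norm B\norm{U^TG}$, and $U^TG$ is standard Gaussian with at most $M$ rows. So the same union bound applies with $d=M$ to the products $A_j^TH_k$ and, conditionally on $\tilde A$, to the products $\tilde A_j^T\epsilon$. It gives
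\begin{equation}\label{eq:cross}
\tfrac1N\max_{j,k}\norm{A_j^TH_k}=O_P(\omega/\sqrt n),\qquad\tfrac1N\norm{\tilde A^T\epsilon}_*=O_P(\omega).
\end{equation}

Bounding $A_j^TE_k$ and $\tilde A_j^TV$ by the products of the norms of their factors, we conclude that
\[
\mu=O_P\Big(n^{1/2-\gamma}+\frac1n+\frac\omega{\sqrt n}\Big),\qquad\tfrac1N\norm{\tilde A^T(V+\epsilon)}_*=O_P\big(sM^{-2\gamma}+\omega\big).
\]
Inserting these in \eqref{eq:mu} proves the lemma.
\end{proof}

\end{document}
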